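# On the Teachability of Randomized Learners from Positive Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balbach and Zeugmann characterized the concepts that can be taught to a randomized learner from positive data. They treated three settings separately: consistent teachers, inconsistent teachers without feedback, and inconsistent teachers with feedback. We obtain all three characterizations from one short proof. For sufficiency, the teacher repeats one fixed list of examples. For necessity, we exchange the target for a superset at the learner's last mind change.

In addition, we give a direct proof of their theorem that a learner with unbounded memory has an optimal teacher who forces a mind change in every round.

## 1. Introduction

In the teaching model of Balbach and Zeugmann [2], a learner keeps its hypothesis until an example refutes it. It then guesses at random among the concepts that fit the examples it remembers. The teacher wants this process to settle on a given target with probability one.

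Positive examples alone may not suffice. Consider the concepts $\{1\}$, $\{1,2\}$, $\{3\}$ and the target $\{1\}$ (cf. [2, Figure 4]). On the example $1$, the learner may guess $\{1,2\}$, and no true positive example refutes this guess. A teacher who may lie can present $3$ and then try $1$ again. But the lie also destroys a correct guess, so the teacher has to know when to stop.

The main result of [2], announced in its abstract and stated as its Theorems 8, 10 and 11, says exactly when teaching is possible. Its proof consists of five arguments. Sufficiency uses two teachers, a cyclic one and one that reacts to each hypothesis. Necessity is shown once for each setting. The longest argument concerns inconsistent teachers without feedback. It shows that a successful teacher lies only finitely often, then that the learner cannot be surely correct when the lies have ended, and finally that a superset traps the learner with positive probability.

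We replace these five arguments by two.

- **Sufficiency.** One fixed list of examples has a chance to lead every hypothesis to the target. The teacher repeats it and uses feedback, if at all, only for stopping.
- **Necessity.** At the last mind change of a successful run, the learner could have drawn any superset of the target instead. A successful teacher must be able to repair this. All three conditions follow at once, and the case without feedback takes one sentence.

Section 2 fixes the model, and Section 3 contains the proof, which uses no outside result. Section 4 is independent of Section 3 and treats the only other statement called a theorem in [2].

Several ingredients are not ours. The graph of a class, the use of shortest paths with a geometric waiting time, and the view of a superset as a trap are taken from [2]. That trap is the overgeneralization problem of Gold [7] and Angluin [1]. In the language of automata, our list is a D3-directing word in the sense of Imreh and Steinby [8]. Section 4 uses learners that follow a fixed order of the concepts, as in Gold [7] and Gao *et al.* [6] (see also Chen *et al.* [5]). Drawing this order at random is a standard device, used for a related learner by Komarova and Rivin [9].

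The characterizations also appear in the conference and journal papers [3, 4]. Our comparison refers to [2], the only version whose proofs were available to us. We know of no proof by other authors.

## 2. Preliminaries

### 2.1. *Notations*

We fix a finite nonempty set $X$ of *instances*, a class $\mathcal C\subseteq 2^X$ of $n$ *concepts*, and a *target* $c^*\in\mathcal C$. The symbol $\subset$ means proper inclusion. The target is *maximal* if no $c\in\mathcal C$ satisfies $c\supset c^*$.

An *example* is a pair $(x,v)\in X\times\{0,1\}$. It is *consistent* with a concept $c$ if $v=1\iff x\in c$. For a collection $Z$ of examples, $\mathcal C(Z)$ is the set of concepts in $\mathcal C$ consistent with all of them. An example $(x,1)$ is *positive*, and we identify it with the instance $x$.

The directed graph $G(\mathcal C)$ has vertex set $\mathcal C$ and an arc from $c$ to $d$ whenever $d\setminus c\ne\emptyset$. Thus, the concepts with an arc to $c^*$ are exactly those that do not contain $c^*$.

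### 2.2. *The Teaching Model*

**The Learner.** Let $\mu\in\{1,2,\dots\}\cup\{\infty\}$ be the memory size. The learner starts with a special hypothesis $h_0=\mathit{init}$, with which no example is consistent. In round $t\ge1$ it receives an example $z_t$ and acts as follows.

> If $z_t$ is consistent with $h_{t-1}$, then $h_t:=h_{t-1}$.
>
> Otherwise, $h_t$ is *drawn* uniformly from the *candidates*, i.e., the concepts consistent with the last $\min\{t,\mu\}$ examples.

Every draw changes the hypothesis, so it is also called a *mind change*. The sequence $h_0,h_1,\dots$ is a *run*. The learner is denoted by $L_\mu^+$ if the teacher sees each hypothesis (*feedback*), and by $L_\mu^-$ if the teacher sees nothing.

**The Teacher.** A teacher computes each example from the target and from what it has seen. Without feedback, it therefore presents the same sequence in all runs. A *consistent* teacher uses only examples consistent with $c^*$, whereas an *inconsistent* teacher is free of this restriction. As in [2], inconsistent teachers are considered only for $\mu=1$. Each example must be consistent with some concept, since otherwise the draw is undefined.

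**Definition 1.** *A run* succeeds in round $t$ *if $h_{t-1}\neq c^*$ and $h_s=c^*$ for all $s\ge t$. Then $t$ is its* teaching time. *A teacher is* successful *if the run succeeds with probability one, and $c^*$ is* teachable *if a successful teacher exists. A successful teacher is* optimal *if no successful teacher has a smaller expected teaching time.*

## 3. Teachability from Positive Data

In this section all examples are positive, and we regard $\mathit{init}$ as containing no instance. We assume $\mathcal C\neq\{\emptyset\}$. This is implicit in [2], because that class admits no positive example with which teaching could begin.

**Theorem 1** (Balbach and Zeugmann [2, Theorems 8, 11, 10]).

1. *For all $\mu$ and $\sigma\in\{+,-\}$, the target is teachable to $L_\mu^\sigma$ by a consistent teacher iff it is maximal.*
2. *The target is teachable to $L_1^-$ by an inconsistent teacher iff it is maximal.*
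3. *The target is teachable to $L_1^+$ by an inconsistent teacher iff every concept has a path to $c^*$ in $G(\mathcal C)$.*

*In each case, a teachable target can be taught in expected time at most $n^{n+1}$.*

*Proof. The if part.* If $c^*$ is maximal, every other concept has an arc to it. So in all three cases every concept has a path to $c^*$. Also $c^*\ne\emptyset$, since no arc enters $\emptyset$ and $\mathcal C\ne\{\emptyset\}$.

List the concepts as $c_0=c^*,c_1,\dots,c_{n-1}$ by nondecreasing distance to $c^*$. For $1\le i<n$, let $d_i$ follow $c_i$ on a shortest path to $c^*$. Put $c_n=\mathit{init}$ and $d_n=c^*$. For $1\le i\le n$ we then have $d_i\in\{c_0,\dots,c_{i-1}\}$, and we can choose $x_i\in d_i\setminus c_i$. The teacher repeats the list
$$x_n,\ x_{n-1},\ \dots,\ x_1 .$$
In cases (1) and (2) every $d_i$ equals $c^*$, so this teacher is consistent. In case (3), as soon as it sees $c^*$, it presents $x_n\in c^*$ forever. Either way, the target is kept once it is reached.

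Suppose the hypothesis lies in $\{c_0,\dots,c_i\}$ when $x_i$ is presented. If it is kept, it is not $c_i$, because $x_i\notin c_i$. If a draw occurs, then $d_i$ is a candidate: for $\mu=1$ because $x_i\in d_i$, and in case (1) because $d_i=c^*$. So, whatever happened before, the new hypothesis lies in $\{c_0,\dots,c_{i-1}\}$ with probability at least $1/n$.

Applying this for $i=n,\dots,1$, we see that each pass through the list reaches $c^*$ with conditional probability at least $n^{-n}$. Hence the teacher is successful and needs on average at most $n^n$ passes of $n$ rounds each.

*The only-if part.* Fix a successful teacher. There are only countably many successful runs, so one of them,
$$h_0,\dots,h_{t-1},\,c^*,\,c^*,\dots\qquad(h_{t-1}\ne c^*),\tag{$*$}$$
has positive probability. In this run $c^*$ is drawn in round $t$. All later examples lie in $c^*$, since they cause no mind change.

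Let $c\in\mathcal C$ with $c\supset c^*$. Then $c$ is a candidate in the same draw, so the initial segment $h_0,\dots,h_{t-1},c$ has positive probability, too. As the teacher is successful, *some continuation of this segment leads from $c$ to $c^*$.*

In case (1), all later examples lie in $c^*$ by consistency. In case (2) they lie in $c^*$ because, without feedback, they are the same as in $(*)$. In both cases the learner never leaves $c$, a contradiction. So $c^*$ is maximal.

In case (3), each mind change from a concept $d$ to a concept $d'$ is caused by an instance in $d'\setminus d$, and thus follows an arc. So the continuation gives a path from $c$ to $c^*$. Every concept not containing $c^*$ has an arc to $c^*$ anyway. ∎

The same exchange also shows by how much teaching fails for a target that is not maximal.

**Corollary 2.** *Let $c^*\neq\emptyset$, and let $k$ be the number of concepts $c\supseteq c^*$. In the settings (1) and (2), the largest success probability that a teacher can achieve is $1/k$.*

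*Proof.* Fix any teacher and any concept $c\supseteq c^*$. The exchange turns each run $(*)$ of positive probability into the equally likely run $h_0,\dots,h_{t-1},c,c,\dots$. This map is injective, since $t$ remains the round of the last mind change. So each of the $k$ concepts is at least as likely as $c^*$ to be the final hypothesis. This gives the upper bound.

Now let the teacher cycle through the elements of $c^*$. As long as the hypothesis does not contain $c^*$, a draw occurs within $|c^*|$ rounds, and all $k$ concepts are candidates in every draw. So almost surely one of them is drawn. The first one drawn is uniformly distributed among them and is kept forever. ∎

## 4. Teachers Forcing Mind Changes

In this section teachers are consistent and may use positive and negative examples. The teaching time is then the first round with hypothesis $c^*$. A teacher *forces mind changes* if, until $c^*$ is reached, each of its examples is inconsistent with the current hypothesis.

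The proof of the next theorem in [2] reorders a block of examples, compares expected times, and repeats this step until no consistent example is left. We use a single simulation that holds back each example until it refutes the hypothesis.

**Theorem 3** (Balbach and Zeugmann [2, Theorem 12]). *For every class and every target, $L_\infty^+$ has an optimal teacher that forces mind changes.*

*Proof.* Choose a linear order of $\mathcal C$ uniformly at random and hide it from the teacher.

*Claim.* We may assume that $h_t$ is the least element of $V_t:=\mathcal C(z_1,\dots,z_t)$ for all $t\geq 1$.

*Proof.* We check that this rule has the transition probabilities of $L_\infty^+$. Condition on $h_1,\dots,h_{t-1}$, which determine $z_1,\dots,z_t$. If $z_t$ is consistent with $h_{t-1}$, then $h_{t-1}$ is still least in $V_t$. Otherwise, $V_t$ contains no earlier hypothesis and is a subset of every earlier $V_s$. So the condition "$h_s=\min V_s$ for $1\le s<t$" is invariant under permuting the elements of $V_t$ within the order. Hence $\min V_t$ is uniform on $V_t$. ∎ (Claim)

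Let $T$ be a successful teacher. The teacher $T'$ starts with $Z=\emptyset$ and repeats the following steps until the learner holds $c^*$.

> 1. Add the next example of $T$ to $Z$, without presenting it.
> 2. While some example in $Z$ is inconsistent with the current hypothesis, present such an example.
> 3. Report the current hypothesis to $T$.

No example is presented twice, so Step 2 terminates, and $t$ iterations take at most $t$ rounds. The hypothesis reported in Step 3 lies in $\mathcal C(Z)$ and is least among the concepts consistent with a subset of $Z$. It therefore equals $\min\mathcal C(Z)$, which is what $T$ would see if it taught the learner itself.

Each order has positive probability, so for each order $T$ reaches $c^*$ in some round $t$. For the same order, $T'$ reaches $c^*$ within $t$ rounds. Thus $T'$ forces mind changes and is never slower than $T$.

Finally, a teacher forcing mind changes repeats no example before reaching $c^*$, and so succeeds within $|X|$ rounds. Hence such teachers have only finitely many expected teaching times, and one attaining the smallest is optimal. ∎

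## 5. Conclusions and Future Work

The three characterizations answer the same question: can the teacher recover when the learner draws a superset in place of the target? Recovery requires a false example, and it requires feedback to tell the two draws apart. Our teacher shows that very little feedback is enough, namely a signal that the hypothesis is correct.

Like [2], we have considered inconsistent teachers only for memory size one. With a larger memory, the remembered examples may fit no concept, so the model needs a rule for this situation. It would be interesting to know for which rules a fixed list of examples still suffices.
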